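\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Hcal}{\mathcal{H}}

\title{A Short Proof of the Regret Bound for\\ Meta Learning of Interface Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The METALIC algorithm of Li et al.\ uses a contextual Gaussian process bandit to choose interface conditions for multi-domain physics-informed neural networks. Its main guarantee is a sublinear regret bound for the upper confidence bound (UCB) rule and for Thompson sampling. The proof imports two information-gain theorems, one for product kernels and one for the squared exponential kernel. We give a self-contained proof that needs neither. We build one determinant in two ways, round by round and Taylor feature by Taylor feature, and bound the result by a geometric series. No spectral theory of integral operators, discretization or low-rank truncation is involved. The high-probability bound and both expectation bounds then follow from one pathwise inequality, with explicit constants.
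\end{abstract}

\section{Introduction}

Multi-domain physics-informed neural networks (PINNs) solve a partial differential equation (PDE) with one network per subdomain, and couple the networks through penalties called interface conditions. \citet{li2022} learn which of $s$ candidate conditions to use for a PDE with $d$ parameters. They model the choice as a contextual multi-arm bandit with a Gaussian process (GP) reward. Their Theorem~3.1 bounds the regret after $T$ plays by a multiple of $\sqrt{2^sT(\log T)^{d+1}\log(2^sT^2)}$.

However, the factor $2^s(\log T)^{d+1}$, which is the difficult part of the bound, comes from other papers. A theorem of \citet{krause2011} separates the two factors of the kernel, and a theorem of \citet{srinivas2010} handles the continuous one. The latter rests on submodularity, a discretization of the domain, and estimates for the spectrum of an integral operator. More recent arguments are shorter, but they need a low-rank approximation and a tuned cutoff (see Section~\ref{sec:related}).

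We obtain this factor directly. The contributions are as follows.
\begin{itemize}
\item \textbf{Method.} Each Taylor feature of the kernel adds a rank-one term to the kernel matrix, and we charge every feature separately. The inequality $\log(1+u)\le Lu^{1/L}$ turns the total charge into one geometric series. The action set and the context space are handled in the same computation.
\item \textbf{Theory.} We prove all three assertions of the theorem, for the same algorithms and the same exploration coefficients. The tools are the exponential series, two elementary determinant identities, Gaussian conditioning, and the Cauchy--Schwarz inequality.
\item \textbf{Extension.} The proof of Li et al.\ treats Thompson sampling with a joint posterior draw, while their pseudocode can be read as drawing each score independently. A short additional argument covers that version too.
\end{itemize}

\section{Background}\label{sec:background}

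\noindent\textbf{The Reward Model} is that of \citet{li2022}. Contexts (PDE parameters) lie in a compact set $\Xcal\subset\mathbb{R}^d$. Actions (sets of interface conditions) lie in $\Pcal=\{0,1\}^s$, where $s\ge1$. The mean reward $f$ is a centered GP on $\Xcal\times\Pcal$ with kernel
\[
\kappa\big((\beta,a),(\beta',a')\big)=\kappa_1(\beta,\beta')\,\kappa_2(a,a'),\qquad
\kappa_1=e^{-\tau_1\|\beta-\beta'\|^2},\qquad
\kappa_2=e^{-\tau_2\|a-a'\|_1/s},
\]
where $\tau_1,\tau_2>0$.\footnote{This is the normalization in the proof of Li et al. Their main text uses $e^{\tau_2}\kappa_2$. Dividing all rewards by $e^{\tau_2/2}$ reduces that case to this one, with noise variance $e^{-\tau_2}\sigma_0^2$ and the same actions. Only the constants change, by a factor depending on $\tau_2$ and $d$.} The matrix of $\kappa_2$ has unit diagonal. It is positive definite, being a Kronecker power of a positive definite $2\times2$ matrix. Since $\kappa_1$ is translation invariant, we may assume that $\Xcal$ lies in a ball of radius $\rho$ centered at the origin.

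Fix an arbitrary context sequence $\{\beta_t\}$ and write $f_t(a)=f(\beta_t,a)$. In round $t$ the learner selects $a_t$ and observes $f_t(a_t)+\eta_t$. The noise variables $\eta_t\sim\mathcal N(0,\sigma_0^2)$ are independent of each other and of $f$, and $\sigma_0>0$. With $a_t^*$ a maximizer of $f_t$, the regret is
\[
R_T=\sum_{t=1}^T\big(f_t(a_t^*)-f_t(a_t)\big).
\]

\noindent\textbf{The Posterior} given the history $\Hcal_{t-1}$ of actions and rewards is the usual GP regression posterior. Adaptivity does not affect it, because the selection probabilities depend only on the past and cancel in Bayes' formula. Thus $f_t(a)$ is conditionally normal. We denote its mean by $\mu_t(a)$ and its standard deviation, or \emph{width}, by $w_t(a)$. Put $x_t=(\beta_t,a_t)$ and $K_t=[\kappa(x_i,x_j)]_{i,j\le t}$. Then
\begin{equation}\label{eq:width}
w_t(a)^2=1-k^\top(\sigma_0^2I+K_{t-1})^{-1}k\ \le\ 1,
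\qquad k=\big[\kappa\big(x_i,(\beta_t,a)\big)\big]_{i<t}.
\end{equation}

\noindent\textbf{The Selection Rules} maximize a score over $\Pcal$, with ties broken in a fixed order. UCB uses the score $U_t(a)=\mu_t(a)+\sqrt{c_t}\,w_t(a)$. Thompson sampling (TS) uses a fresh draw from the posterior of the vector $(f_t(a))_{a\in\Pcal}$.

\section{Regret of the Interface Condition Bandit}

\subsection{UCB and Thompson Sampling}

We first state the bound with explicit constants and then put it in the form given by Li et al.

\begin{theorem}\label{th:main}
For $\delta\in(0,1)$ and $T\ge1$, let
\[
c_t=2\log\frac{2^s\pi^2t^2}{6\delta},\qquad
L=4\tau_1\rho^2+\log\Big(e+\frac{T}{\sigma_0^2}\Big),\qquad
B_T=\sqrt{\frac{e\,2^s\,T\,(L+1)^{d+1}\,c_T}{\log(1+\sigma_0^{-2})}}.
\]
The following hold for every context sequence.
\begin{enumerate}
\item[(i)] Under UCB, with probability at least $1-\delta$, we have $R_T\le2B_T$ for all $T\ge1$.
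\item[(ii)] Under UCB and under TS, $\EE[R_T]\le4B_T$ for all $T\ge1$.
\end{enumerate}
\end{theorem}

For $T\ge2$ we have $c_T\le3\log(2^sT^2/\delta)$ and $L+1\le C\log T$, where $C$ depends only on $\tau_1\rho^2$ and a lower bound for $\sigma_0$. Hence (i) gives, with probability at least $1-\delta$ and for all $T\ge2$,
\begin{equation}\label{eq:hp}
R_T\lesssim\sqrt{\frac{2^sT(\log T)^{d+1}\log(2^sT^2/\delta)}{\log(1+\sigma_0^{-2})}}.
\end{equation}
Part (ii) gives, for UCB with any fixed $\delta$ and for TS (take $\delta=1/2$),
\begin{equation}\label{eq:exp}
\EE[R_T]\lesssim\sqrt{\frac{2^sT(\log T)^{d+1}\log(2^sT^2)}{\log(1+\sigma_0^{-2})}}.
\end{equation}
These are the assertions of \citet[Theorem~3.1]{li2022}. The implicit constants do not depend on $s$, $T$ or the contexts. They depend on the domain through $d$ and $\tau_1\rho^2$, its squared radius in the units of the kernel. They do not depend on $\sigma_0$ once $T\ge1/\sigma_0$.

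The original statement leaves three conventions implicit: $T\ge2$, the noise level is bounded away from zero, and $\delta$ is fixed in the UCB case of \eqref{eq:exp}. Appendix~\ref{app:remarks} shows that none can be dropped. Theorem~\ref{th:main} itself needs none of them.

The proof is in Appendix~\ref{app:proof}. Its main step bounds $\det(I+\sigma_0^{-2}K_T)$. Adding one round multiplies this determinant by exactly $1+\sigma_0^{-2}w_t(a_t)^2$. Adding one Taylor feature of degree $n$ multiplies it by at most $1+e^{L-n}$. Comparing the two products bounds the sum of the squared widths.

\subsection{Thompson Sampling with Independent Scores}

Algorithm~1 of Li et al.\ specifies only the marginal law of each TS score. Independent scores are the cheapest way to implement it, but then $a_t$ and $a_t^*$ need not have the same conditional law. The bound still holds, as we show in Appendix~\ref{app:indep}.

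\begin{proposition}\label{pr:indep}
Suppose that $a_t$ maximizes fresh scores $Y_a\sim\mathcal N(\mu_t(a),w_t(a)^2)$ drawn independently over $a\in\Pcal$. Then $\EE[R_T]\le6B_T$ for every $\delta\in(0,1)$ and $T\ge1$. In particular, \eqref{eq:exp} holds.
\end{proposition}

\section{Related Work}\label{sec:related}

The reduction of regret to a sum of posterior variances, and of that sum to a log-determinant (the information gain), is due to \citet{srinivas2010} for GP-UCB and to \citet{krause2011} in the contextual setting. \citet{russo2014} showed that upper confidence bounds also control the Bayesian regret of TS. The probabilistic half of our proof is a compact arrangement of these arguments. Li et al.\ pass from \eqref{eq:hp} to \eqref{eq:exp} by integrating over $\delta$, although the UCB rule itself changes with $\delta$. We avoid this step by bounding the expected overshoot of the confidence intervals, as Russo and Van Roy do.

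The simplification lies in the bound on the determinant. After Srinivas et al., \citet{vakili2021} gave a shorter argument that splits a Mercer expansion into a finite-rank part and a tail. It assumes uniformly bounded eigenfunctions, which according to \citet{janz2026} has not been verified for the squared exponential kernel. \citet{iwazaki2026} uses spherical harmonics and gains a factor $(\log\log T)^{-d}$. \citet{janz2026} prove this rate and its sharpness. For the upper bound they majorize the kernel by a low-rank part and a residual using Chebyshev expansions, bound the effective dimension, optimize the rank, and integrate over the noise level. Truncated Taylor features give a related route, used by \citet{jezequel2019} for online regression. Even with Taylor features, a truncation argument has to choose a cutoff, count the retained features, and estimate the two parts separately. Lemma~\ref{lem:width} has none of these steps, and it needs no separate theorem for product kernels.

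The individual ingredients are known. The Taylor features are described by \citet{steinwart2006}. Our feature-by-feature bound is a form of Hadamard's inequality. \citet{seeger2008} bound expected log-determinants by a similar sum over eigenvalues, and \citet{hu2026} use Hadamard's inequality for the information gain of a linear plus periodic Sobolev kernel. Replacing a cutoff by a small power is known in number theory as Rankin's trick. The comparison of dependent and independent maxima in Proposition~\ref{pr:indep} is a standard decoupling inequality \citep{delapena1999}. What we add is their combination into a short and complete proof.

\section{Conclusion}

The METALIC regret bound follows from one determinant comparison and one regret decomposition. The argument uses only that the action kernel is positive semidefinite with unit diagonal, so it applies to any such kernel on a finite action set. Like the original theorem, it concerns the single-stage bandit under the GP reward model. It does not address how well that model describes the errors of a trained PINN.

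\appendix
\section*{Appendix}

\section{Regret Bound Proof}\label{app:proof}

We begin with a deterministic bound on the widths.

\begin{lemma}\label{lem:width}
For all $x_1,\dots,x_T\in\Xcal\times\Pcal$,
\[
\sum_{t=1}^Tw_t(a_t)^2\le\frac{e\,2^s(L+1)^{d+1}}{\log(1+\sigma_0^{-2})}.
\]
\end{lemma}

\begin{proof}
For $\alpha\in\{0,1,2,\dots\}^d$, put $|\alpha|=\sum_i\alpha_i$ and
\[
\phi_\alpha(\beta)=e^{-\tau_1\|\beta\|^2}\prod_{i=1}^d\frac{(\sqrt{2\tau_1}\,\beta^{(i)})^{\alpha_i}}{\sqrt{\alpha_i!}},
\]
where $\beta^{(i)}$ is the $i$-th coordinate of $\beta$. The exponential series gives
\begin{equation}\label{eq:taylor}
\sum_\alpha\phi_\alpha(\beta)\phi_\alpha(\beta')=\kappa_1(\beta,\beta'),
\qquad
\sum_\alpha e^{|\alpha|}\phi_\alpha(\beta)^2=e^{2(e-1)\tau_1\|\beta\|^2}\le e^{4\tau_1\rho^2}.
\end{equation}
Taking a matrix square root, write $\kappa_2(a,a')=\sum_{j=1}^{2^s}\psi_j(a)\psi_j(a')$. The unit diagonal gives $\psi_j^2\le1$. The vectors $v_{\alpha,j}=\sigma_0^{-1}[\phi_\alpha(\beta_t)\psi_j(a_t)]_{t\le T}\in\mathbb{R}^T$ therefore satisfy
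\[
\sigma_0^{-2}K_T=\sum_{\alpha,j}v_{\alpha,j}v_{\alpha,j}^\top,
\qquad
\|v_{\alpha,j}\|^2\le T\sigma_0^{-2}e^{4\tau_1\rho^2-|\alpha|}\le e^{L-|\alpha|}.
\]
We claim that
\begin{equation}\label{eq:twoways}
\prod_{t=1}^T\big(1+\sigma_0^{-2}w_t(a_t)^2\big)
=\det(I+\sigma_0^{-2}K_T)
\le\prod_{\alpha,j}\big(1+\|v_{\alpha,j}\|^2\big).
\end{equation}
For the equality, add one row and column at a time. By \eqref{eq:width}, the $t$-th Schur complement is $1+\sigma_0^{-2}w_t(a_t)^2$. For the inequality, start from $I$ and add one rank-one term at a time. Whenever $A\succeq I$,
\[
\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A\le(1+\|v\|^2)\det A,
\]
and continuity of the determinant lets us pass to the infinite sum.

Now take logarithms in \eqref{eq:twoways}. On the left, concavity gives $\log(1+\sigma_0^{-2}u)\ge u\log(1+\sigma_0^{-2})$ for $u\in[0,1]$. On the right, since $L\ge1$, we have $(1+u)^{1/L}\le1+u^{1/L}$ and so $\log(1+u)\le Lu^{1/L}$ for $u\ge0$. Thus
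\[
\log(1+\sigma_0^{-2})\sum_{t=1}^Tw_t(a_t)^2
\le2^sL\sum_\alpha e^{1-|\alpha|/L}
=e\,2^sL\Big(1+\frac1{e^{1/L}-1}\Big)^d
\le e\,2^s(L+1)^{d+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $c_t$ is increasing, Cauchy--Schwarz and Lemma~\ref{lem:width} give, on every trajectory,
\begin{equation}\label{eq:cs}
\sum_{t=1}^T\sqrt{c_t}\,w_t(a_t)\le B_T.
\end{equation}
Define the total overshoot of the confidence intervals in round $t$ by
\[
\Delta_t=\sum_{a\in\Pcal}\big(|f_t(a)-\mu_t(a)|-\sqrt{c_t}\,w_t(a)\big)_+.
\]
The standard normal density $p$ satisfies $p(b+u)\le e^{-b^2/2}p(u)$ for $b,u\ge0$. So for $Z\sim\mathcal N(0,1)$, both $\PP(|Z|>b)$ and $\EE(|Z|-b)_+$ are at most $e^{-b^2/2}$. Conditioning on $\Hcal_{t-1}$ and using $w_t\le1$, we get
\begin{equation}\label{eq:overshoot}
\PP(\Delta_t>0)\le\delta_t,\qquad\EE[\Delta_t]\le\delta_t,
\qquad\text{where }\delta_t=2^se^{-c_t/2}=\frac{6\delta}{\pi^2t^2}.
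\end{equation}
Note that $\sum_{t\ge1}\delta_t=\delta$.

By the definition of $\Delta_t$,
\[
f_t(a_t^*)\le U_t(a_t^*)+\Delta_t,\qquad
f_t(a_t)\ge U_t(a_t)-2\sqrt{c_t}\,w_t(a_t)-\Delta_t.
\]
Subtracting, summing and applying \eqref{eq:cs}, we find that for any selection rule
\begin{equation}\label{eq:master}
R_T\le\sum_{t=1}^T\big(U_t(a_t^*)-U_t(a_t)\big)+2B_T+2\sum_{t=1}^T\Delta_t.
\end{equation}
Under UCB the first sum is nonpositive. By \eqref{eq:overshoot}, all the $\Delta_t$ vanish with probability at least $1-\delta$. This proves (i).

Under TS the first sum has mean zero: given $\Hcal_{t-1}$, the function $U_t$ is fixed and $a_t$ has the same law as $a_t^*$. For either rule, taking expectations in \eqref{eq:master} thus gives $\EE[R_T]\le2B_T+2\delta$. Finally, $B_T\ge1$, because $c_T\ge1$ and $L\ge\log(1+\sigma_0^{-2})$. This proves (ii).
\end{proof}

\section{Proof for Independent Scores}\label{app:indep}

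\begin{proof}[Proof of Proposition~\ref{pr:indep}]
Work conditionally on $\Hcal_{t-1}$, and put
\[
m=\max_a\mu_t(a),\qquad D=\EE\big(Y_{a_t}-\mu_t(a_t)\big)_+.
\]
For $u\in\mathbb{R}$, let $q=\sum_a\PP(Y_a>u)=\sum_a\PP(f_t(a)>u)$. The union bound and the independence of the scores give
\[
\PP\big(f_t(a_t^*)>u\big)\le\min(1,q)\le2(1-e^{-q})\le2\,\PP(Y_{a_t}>u).
\]
Integrating over $u>m$ yields $\EE f_t(a_t^*)-m\le2\,\EE(Y_{a_t}-m)_+\le2D$. Since $a_t$ is conditionally independent of $f$, we also have
\[
m\le\EE Y_{a_t}\le\EE\mu_t(a_t)+D=\EE f_t(a_t)+D.
\]
The conditional expected regret of round $t$ is therefore at most $3D$. Each $Y_a$ has the law of $f_t(a)$, so the computation in \eqref{eq:overshoot} gives $D\le\sqrt{c_t}\,\EE w_t(a_t)+\delta_t$. Removing the conditioning, summing and applying \eqref{eq:cs}, we obtain $\EE[R_T]\le3B_T+3\delta\le6B_T$.
\end{proof}

\section{Remarks on the Bound}\label{app:remarks}

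\noindent\textbf{The Horizon and the Noise Level.} The first action is independent of $f$. Hence $R_1>0$ with probability at least $1/2$, and the law of $R_1$ does not involve $\sigma_0$. Also $R_T\ge R_1$. The right sides of \eqref{eq:hp} and \eqref{eq:exp} vanish at $T=1$, and for fixed $T$ they tend to zero as $\sigma_0\to0$. So these displays cannot hold at $T=1$, nor with a constant that is uniform as $\sigma_0\to0$.

\medskip
\noindent\textbf{The Confidence Level.} Take $s=1$, a constant context and an even $T$. When the two actions have been played unequally often, the less played one has the strictly larger width. As $\delta\to0$, UCB therefore plays each action $T/2$ times with probability tending to one. The limiting regret is $\frac T2|f_1(0)-f_1(1)|$, whose mean is linear in $T$. So the constant in \eqref{eq:exp} for UCB cannot be uniform in $\delta$.

\medskip
\noindent\textbf{The Sharp Order of the Information Gain.} For $T\ge3$, replace the weight $e^{|\alpha|}$ in \eqref{eq:taylor} by $(\log T)^{|\alpha|}$, and replace $L$ by $L'=2\tau_1\rho^2\log T+\log(e+T/\sigma_0^2)$. Then $\|v_{\alpha,j}\|^2\le e^{L'}(\log T)^{-|\alpha|}$, and the same geometric series gives
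\[
\log\det(I+\sigma_0^{-2}K_T)\le e\,2^sL'\Big(1+\frac{L'}{\log\log T}\Big)^d
=O\Big(\frac{2^s(\log T)^{d+1}}{(\log\log T)^d}\Big).
\]
This recovers the rate in $T$ of \citet{iwazaki2026} and \citet{janz2026}.

\begin{thebibliography}{99}

\bibitem[de la Pe\~na and Gin\'e(1999)]{delapena1999}
V.~H. de la Pe\~na and E.~Gin\'e.
\emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem[Hu and Simchi-Levi(2026)]{hu2026}
H.~Hu and D.~Simchi-Levi.
Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

\bibitem[Iwazaki(2026)]{iwazaki2026}
S.~Iwazaki.
Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

\bibitem[Janz et al.(2026)]{janz2026}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov.
Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

\bibitem[J\'ez\'equel et al.(2019)]{jezequel2019}
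R.~J\'ez\'equel, P.~Gaillard, and A.~Rudi.
Efficient online learning with kernels for adversarial large scale problems. arXiv:1902.09917, 2019.

\bibitem[Krause and Ong(2011)]{krause2011}
A.~Krause and C.~S. Ong.
Contextual Gaussian process bandit optimization. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Li et al.(2022)]{li2022}
S.~Li, M.~Penwarden, Y.~Xu, C.~Tillinghast, A.~Narayan, R.~M. Kirby, and S.~Zhe.
Meta learning of interface conditions for multi-domain physics-informed neural networks. arXiv:2210.12669, 2022.

\bibitem[Russo and Van Roy(2014)]{russo2014}
D.~Russo and B.~Van Roy.
Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Seeger et al.(2008)]{seeger2008}
M.~W. Seeger, S.~M. Kakade, and D.~P. Foster.
Information consistency of nonparametric Gaussian process methods. \emph{IEEE Transactions on Information Theory}, 54(5), 2008.

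\bibitem[Srinivas et al.(2010)]{srinivas2010}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{International Conference on Machine Learning}, 2010. arXiv:0912.3995.

\bibitem[Steinwart et al.(2006)]{steinwart2006}
I.~Steinwart, D.~Hush, and C.~Scovel.
An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 52(10), 2006.

\bibitem[Vakili et al.(2021)]{vakili2021}
S.~Vakili, K.~Khezeli, and V.~Picheny.
On information gain and regret bounds in Gaussian process bandits. In \emph{International Conference on Artificial Intelligence and Statistics}, 2021. arXiv:2009.06966.

\end{thebibliography}

\end{document}
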